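\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\B}{\mathcal{B}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\hj}{{\hat\jmath}}

\title{Sharp minimax testing in an inverse problem\\ whose operator lies in a dictionary of arbitrary size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider goodness-of-fit testing from observations $y_k=b_k\theta_k+\epsilon\xi_k$, $1\le k\le m$, when the singular values $b=(b_k)$ are only known to lie in a dictionary with $N$ members. Marteau and Sapatinas found the optimal separation conditions, up to constants, for $N=2$, and left optimality open for $N>2$. We show that, for every $N$, the worst-case squared separation radius is of order $\rho_b^2+\epsilon^2\sum_{k>m-q}b_k^{-2}$. Here $\rho_b^2=\epsilon^2(\sum_kb_k^{-4})^{1/2}$ is the rate for a known operator and $q=\min(m,1+\lfloor\ln N\rfloor)$. We also find the exact constants. For mildly ill-posed problems with $\ln N=o(m)$ and error probabilities $\alpha,\beta$, the worst-case boundary is asymptotic to $\sqrt2(z_\alpha+z_\beta)\rho_b^2+4\epsilon^2b_m^{-2}\ln N$, where $z_\alpha,z_\beta$ are upper Gaussian quantiles. A phase transition therefore occurs at $\ln N\asymp\sqrt m$. Finally, we prove a lower bound valid for every dictionary and every null hypothesis. It shows that the separation sets proposed by Marteau and Sapatinas for $N>2$ are optimal up to constants.
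\end{abstract}

\section{Introduction}

We work in the Gaussian regression model (GRM)
\begin{equation}
y_k=b_k\theta_k+\epsilon\,\xi_k,\qquad k=1,\dots,m.
\label{eq:model}
\end{equation}
The signal $\theta\in\R^m$ is unknown, the noise level $\epsilon>0$ is known, the $\xi_k$ are independent $\mathcal N(0,1)$ variables, and $b_1\ge\dots\ge b_m>0$. We write $\PP_{\theta,b}$ for the law of $y$. This is the form taken by a linear inverse problem in white noise when an operator of rank $m$, with singular values $b_k$, is written in its singular bases. Products and quotients of sequences are taken coordinatewise, and $\|\cdot\|$ is the Euclidean norm.

Testing with a known operator is well understood (see, e.g., \cite{Baraud,ISS,IS,LLM}). In the GRM, the squared separation radius is then of order
\[
\rho_b^2=\epsilon^2\Big(\sum_{k=1}^m b_k^{-4}\Big)^{1/2}.
\]
Singular values observed with noise are treated in \cite{Kroll,MS17,SJ}. Marteau and Sapatinas \cite{MS25} introduced another kind of uncertainty, which is the subject of this paper: $b$ belongs to a known finite dictionary $\B$ of positive non-increasing sequences. Given $\theta^0\in\R^m$ and squared radii $r^2=(r^2_{\bar b})_{\bar b\in\B}$, the problem is to test
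\begin{equation}
H_0:\theta=\theta^0\qquad\text{against}\qquad H_1:\theta\in\Theta_b(r^2),
\label{eq:pb}
\end{equation}
where
\[
\Theta_b(r^2)=\big\{\theta\in\R^m:\ \|\bar b^{-1}b\theta-\theta^0\|^2\ge r_{\bar b}^2\ \text{ for all }\bar b\in\B\big\}.
\]
The constraint with $\bar b=b$ separates $\theta$ from $\theta^0$. The other constraints keep $b\theta$ away from the other possible images of $\theta^0$. We call the radii $r^2$ \emph{sufficient} if some test $\Delta\in\{0,1\}$ satisfies both of the following.
\begin{itemize}
\item It has level $\alpha$, that is, $\max_{b\in\B}\PP_{\theta^0,b}(\Delta=1)\le\alpha$.
\item Its Type II error probability $\max_{b\in\B}\sup_{\theta\in\Theta_b(r^2)}\PP_{\theta,b}(\Delta=0)$ is at most $\beta$.
\end{itemize}
Throughout, $\alpha,\beta\in\,]0,1[$ and $\alpha+\beta<1$. Tests may be randomized. Section \ref{s:generic} explains how to remove the randomization.

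The main result of \cite{MS25} concerns $|\B|=2$. The radii $C\rho_b^2$ are then sufficient for large $C$, and this condition is optimal up to constants. If the two members are close enough (the homogeneous regime), the constraint with $\bar b=b$ is the only one needed. For $|\B|=N>2$, Section 3 of \cite{MS25} gives an upper bound whose constants grow like $\ln N$, and leaves the lower bound open.

Our aim is to determine the effect of $N$. In Section \ref{s:rates} we prove that, for all $m$ and $N$, the worst-case squared radius is of order
\begin{equation}
R^2_{b,N}=\rho_b^2+\epsilon^2\sum_{k=m-q+1}^{m}b_k^{-2},\qquad q=\min(m,1+\lfloor\ln N\rfloor).
\label{eq:R}
\end{equation}
We also supply the lower bound asked for in \cite{MS25}, for every dictionary and every $\theta^0$. In Section \ref{s:exact} we obtain the exact boundary
\begin{equation}
\Gamma^2_{b,N}=\sqrt2\,(z_\alpha+z_\beta)\,\rho_b^2+4\,\epsilon^2b_m^{-2}\ln N,
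\label{eq:Gamma}
\end{equation}
under conditions that hold for $b_k=k^{-t}$ when $m\to\infty$ and $\ln N=o(m)$. Here $z_\alpha=\Phi^{-1}(1-\alpha)$ and $\Phi$ is the standard Gaussian distribution function. All proofs are in Section \ref{s:proofs}.

The null hypothesis in \eqref{eq:pb} is composite, and we draw on earlier work on such problems. In direct regression, a null of small entropy can be tested at the rate of a simple null \cite{GP}. Convex nulls are studied in \cite{BCG}. Selecting a null candidate on one sample and testing it, with a tolerance, on another is a known strategy \cite{ADK,KMWB}, and so is the creation of independent samples by adding noise \cite{Nem}. To our knowledge, neither \eqref{eq:R} nor the dependence on $N$ in \eqref{eq:Gamma} has appeared before. A difficulty specific to \eqref{eq:pb} is that each null point $\bar b\theta^0$ comes with its own norm.

\section{Minimax bounds for a dictionary of arbitrary size}
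\label{s:rates}

\subsection{The upper bound}

Let $|\B|\le N$ and $\gamma=\min(\alpha,\beta)/4$. Draw $Z\sim\mathcal N(0,I_m)$ and form the independent samples $y'=y+\epsilon Z$ and $y''=y-\epsilon Z$. Retain those $\bar b\in\B$ that fit the $q$ noisiest coordinates, in the sense that
\[
\sum_{k>m-q}(\bar b_k^{-1}y_k'-\theta_k^0)^2\le\frac{2\epsilon^2}{\gamma}\sum_{k>m-q}\bar b_k^{-2}.
\]
If no member is retained, set $\Delta^\star=1$. Otherwise, let $\hat b$ minimize $\|y'-\bar b\theta^0\|$ among the retained members, and set $\Delta^\star=1$ if and only if
\[
\sum_{k\le m-q}\Big[(\hat b_k^{-1}y_k''-\theta_k^0)^2-2\epsilon^2\hat b_k^{-2}\Big]>\frac{24}{\gamma}R^2_{\hat b,N}.
\]
The following result is proved in Section \ref{s:p21}.

\begin{proposition}
\label{p:upper}
For all $m$, $N$, $\epsilon$, $\theta^0$ and every dictionary with $|\B|\le N$, the test $\Delta^\star$ has level $\alpha$. Its Type II error probability is at most $\beta$ for the radii $r_b^2=(60/\gamma)R^2_{b,N}$.
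\end{proposition}

\subsection{The lower bounds}

The second term of \eqref{eq:R} cannot be necessary in every instance. If $\theta^0=0$, for example, the null is simple and the test associated with any single member can be used. We show that this term is necessary for some dictionary in every neighbourhood of every strictly decreasing sequence.

Fix $N$, and let $b\mapsto r_b^2$ be continuous. We say that these radii \emph{fail near $b^\circ$} if the following holds for each neighbourhood $\mathcal U$ of $b^\circ$: whenever $\min_k|\theta^0_k|/\epsilon$ is large enough, there is a dictionary $\B\subset\mathcal U$ with $|\B|=N$ for which they are not sufficient. This covers any fixed $\theta^0$ with non-zero coordinates, once $\epsilon$ is small.

\begin{proposition}
\label{p:lower}
There is $c>0$, depending only on $(\alpha,\beta)$, such that for all $m$, all $N$ and every positive strictly decreasing $b^\circ$, the radii $cR^2_{b,N}$ fail near $b^\circ$.
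\end{proposition}

Our second lower bound needs no assumption on $\B$ or $\theta^0$. Define
\[
a_b=\frac{\epsilon^2b_m^{-2}}{\rho_b^2}\in[m^{-1/2},1],\qquad a_\B=\max_{b\in\B}a_b,\qquad D_{\theta^0}(b,b')=\|b^{-1}(b-b')\theta^0\|^2 .
\]
The last quantity is the divergence used in \cite{MS25}, and $a_b^{-2}$ is an effective dimension.

\begin{proposition}
\label{p:every}
Let $\theta^0$ be arbitrary, let $\B$ be any dictionary with $N$ members, and put
\[
\kappa=\max\Big(N^{-3},\ \frac{N^{-2a_\B^2}}{a_\B\sqrt m}\Big).
\]
For every $b^*\in\B$, the radii $r_b^2=c\kappa\,\big(\rho_b^2+D_{\theta^0}(b,b^*)\big)$ are not sufficient. Here $c>0$ depends only on $(\alpha,\beta)$.
\end{proposition}

For $N=2$ and a large divergence, this gives the non-homogeneous lower bound of \cite[Proposition 2.3]{MS25}. The two propositions are proved in Sections \ref{s:p22} and \ref{s:p23}.

\subsection{Dictionaries with a homogeneous part}

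Following \cite{MS25}, suppose that a non-empty subset $\B_H\subset\B$ satisfies
\begin{equation}
D_{\theta^0}(b,b')\le\rho_b^2\qquad\text{for all }b,b'\in\B_H.
\label{eq:hom}
\end{equation}
The set $\Theta_{3,b}(C_1,C_2)$ of that paper consists of those $\theta$ for which $\|\bar b^{-1}b\theta-\theta^0\|^2$ is at least $C_1\rho_{\bar b}^2$ for some $\bar b\in\B_H$, and at least $C_2\rho^2_{\bar b}$ for all $\bar b\in\B\setminus\B_H$. Its optimality is the question left open there. The next result is proved in Section \ref{s:p24}.

\begin{proposition}
\label{p:hom}
Let $|\B|=N$ and assume \eqref{eq:hom}. There are $C,c>0$, depending only on $(\alpha,\beta)$, with the following properties. Some test of level $\alpha$ has Type II error probability at most $\beta$ over the sets $\Theta_{3,b}(C_1,C_2)$, where
\[
C_1=C\min(\sqrt q,\ a_\B\sqrt m),\qquad C_2=C\max_{b\in\B}R^2_{b,N}/\rho_b^2 .
\]
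No test of level $\alpha$ achieves this over the sets $\Theta_{3,b}(c\kappa,c\kappa)$.
\end{proposition}

\subsection{Discussion}

By the Cauchy--Schwarz inequality and monotonicity, $R^2_{b,N}/\rho_b^2\le1+\min(\sqrt q,\,a_bq)$. The factor $\ln N$ of \cite{MS25} can therefore always be replaced by $\sqrt{\ln N}$. The gain is larger in the two standard cases, where we take the implied constants to be uniform over $\B$.
\begin{itemize}
\item If $b_k\asymp e^{-tk}$ with $t>0$ (severely ill-posed), then $R^2_{b,N}\asymp\rho_b^2$. The size of the dictionary has no effect on the rate in \eqref{eq:pb}.
\item If $b_k\asymp k^{-t}$ with $t>0$ (mildly ill-posed), then
\[
R^2_{b,N}\asymp\epsilon^2m^{2t}\big(\sqrt m+\min(\ln N,m)\big).
\]
The known-operator rate persists up to $\ln N\asymp\sqrt m$. The worst-case rate then grows linearly in $\ln N$. At $\ln N\asymp m$ it reaches the estimation risk $\epsilon^2\sum_kb_k^{-2}$, and it stays there.
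\end{itemize}
By Proposition \ref{p:hom}, the sets $\Theta_{3,b}$ are optimal for every $\B$ and $\theta^0$, up to constants depending on $(N,\alpha,\beta)$. In the mildly ill-posed case $a_\B\asymp m^{-1/2}$, so these constants can be taken independent of $N$ as long as $\ln N\le\sqrt m$.

\section{Extension to exact constants}
\label{s:exact}

For a known operator with $a_b\to0$, the boundary $\sqrt2(z_\alpha+z_\beta)\rho_b^2$ follows from classical Gaussian asymptotics (see, e.g., \cite{ISS,IS}). We now show that, in the worst case, the dictionary adds exactly $4\epsilon^2b_m^{-2}\ln N$ to it. Recall the definition \eqref{eq:Gamma} of $\Gamma^2_{b,N}$.

\begin{proposition}
\label{p:exup}
For every $\delta\in\,]0,1[$ there is $a_0=a_0(\alpha,\beta,\delta)>0$ with the following property. For all $m$, $N$, $\epsilon$, $\theta^0$ and every dictionary with $|\B|\le N$ and $a_\B\le a_0$, the radii $(1+\delta)\Gamma^2_{b,N}$ are sufficient.
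\end{proposition}

There is no restriction on $N$, and the members of $\B$ need not be close to one another. The test is constructed in Section \ref{s:p31}. The elementary bound for least squares selection, fact (F3) below, only gives the constant $8$. We reach $4$ in two steps. First, a continuous-time progressive mixture (cf.\ \cite{Catoni}) locates $b\theta^0$ within squared distance about $2\epsilon^2\ln N$. Its analysis uses the pathwise form of Duncan's identity \cite{Duncan,VW}. Second, Rankin's packing argument \cite{Rankin} reduces the remaining candidates to a list of bounded length, at the cost of a factor $2$.

To preserve both constants in \eqref{eq:Gamma}, almost the whole sample must serve for selection and for testing at once. We achieve this by giving the selection rule a slightly perturbed sample. The perturbation hides the fluctuations of the quadratic test statistic (Lemma \ref{l:mask}).

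\begin{proposition}
\label{p:exlow}
For every $\delta\in\,]0,1[$ there is $a_0=a_0(\alpha,\beta,\delta)>0$ with the following property. Let $N\ge2$ and $d=\lceil256\,\delta^{-2}\ln N\rceil\le m$. Let $b^\circ$ be positive and strictly decreasing, with
\[
a_{b^\circ}\le a_0\qquad\text{and}\qquad(b^\circ_m/b^\circ_{m-d+1})^2\ge1-\delta/2 .
\]
Then the radii $(1-\delta)\Gamma^2_{b,N}$ fail near $b^\circ$.
\end{proposition}

The proof is in Section \ref{s:p32}. As an example, take $b_k^\circ=k^{-t}$, $m\to\infty$ and $\ln N=o(m)$. Both propositions eventually apply for each $\delta$, so the worst-case boundary near $b^\circ$ is
\[
(1+o(1))\;\epsilon^2m^{2t}\left((z_\alpha+z_\beta)\sqrt{\frac{2m}{4t+1}}+4\ln N\right).
\]
In particular, ignorance of the operator is asymptotically free if and only if $\ln N=o(\sqrt m)$. When $\ln N$ is of order $m$ or larger, Section \ref{s:rates} gives the rate, but we do not determine the constant.

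\section{Proofs and technical results}
\label{s:proofs}

\subsection{Notation and generic results}
\label{s:generic}

We divide \eqref{eq:model} by $\epsilon$ and \emph{reverse the order of the coordinates}. The observation becomes $X=\mu+\xi$, where $\mu=b\theta/\epsilon$ can be any vector of $\R^m$. To the $j$th member $b^{(j)}$ of $\B$ we attach
\[
\mu_j=b^{(j)}\theta^0/\epsilon,\qquad w_j=\frac{(b^{(j)})^{-2}}{\|(b^{(j)})^{-2}\|},\qquad a_j=w_{j1}=a_{b^{(j)}},\qquad s_j=\sum_{k\le q}w_{jk}.
\]
Each $w_j$ is a positive non-increasing unit vector. Write $\langle x,x'\rangle_w=\sum_kw_kx_kx_k'$, with norm $\|\cdot\|_w$, and abbreviate the subscript $w_j$ to $j$. Problem \eqref{eq:pb} becomes
\[
H_0:\mu=\mu_j\text{ for some }j,\qquad H_1:\|\mu-\mu_j\|_j^2\ge r^2_{b^{(j)}}/\rho^2_{b^{(j)}}\text{ for all }j.
\]
On this scale, \eqref{eq:R} equals $1+s_j$ and \eqref{eq:Gamma} equals $u+4a_jL$, where
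\[
u=\sqrt2(z_\alpha+z_\beta)>0,\qquad L=\ln N.
\]
We set $S_n=\sum_{k\le n}(\xi_k^2-1)$ and use four standard facts, in which $\gamma\in\,]0,1[$.

\medskip\noindent
\textbf{(F1)} Let $w\ge0$ be non-increasing and $n(t)=\#\{k:w_k>t\}$. Then
\[
\sum_kw_kx_k=\int_0^{w_1}\sum_{k\le n(t)}x_k\,dt\qquad\text{for all }x\in\R^m.
\]
If $\|w\|=1$, then $n(t)\le t^{-2}$.

\medskip\noindent
\textbf{(F2)} Fix $\nu\in\R^m$ and $\lambda>0$. With probability at least $1-\gamma$, simultaneously for all non-increasing $w\ge0$,
\[
2|\langle\nu,\xi\rangle_w|\le\lambda\|\nu\|_w^2+2w_1\lambda^{-1}\ln(2/\gamma).
\]
Indeed, by the maximal inequality, with this probability both martingales $\exp\sum_{k\le n}(\pm\lambda\nu_k\xi_k-\lambda^2\nu_k^2/2)$ stay below $2/\gamma$. It remains to apply (F1). Uniform bounds of this kind are familiar from the theory of ordered smoothers \cite{Kneip}.

\medskip\noindent
\textbf{(F3)} Let $X'\sim\mathcal N(\mu,\sigma^2I)$. With probability at least $1-\gamma$, every $j$ with $\|X'-\mu_j\|\le\|X'-\mu\|$ satisfies $\|\mu_j-\mu\|^2\le8\sigma^2\ln(N/\gamma)$. This is a union bound, since the first inequality has probability at most $\exp(-\|\mu_j-\mu\|^2/(8\sigma^2))$.

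\medskip\noindent
\textbf{(F4)} For $v\in[0,\infty[^m$ and $x>0$, we have $|\sum_kv_k(\xi_k^2-1)|\le2\|v\|\sqrt x+2x\max_kv_k$ with probability at least $1-2e^{-x}$ \cite[Lemma 1]{LM}.

\medskip
For a prior $\pi$, let $P_\pi$ be the law of $X$ when $\mu\sim\pi$. We call $(\pi_0,\pi_1)$ \emph{indistinguishable} if $P_{\pi_0}(\Delta=1)\le\alpha$ implies $P_{\pi_1}(\Delta=0)>\beta$ for every test $\Delta$. This holds whenever the total variation distance satisfies $\TV(P_{\pi_0},P_{\pi_1})<1-\alpha-\beta$. If indistinguishable priors are carried by $H_0$ and $H_1$, the radii are not sufficient.

Finally, randomization can be removed. Write $X_1=h(n+U)$ with $h>0$, $n\in\mathbb Z$ and $U\in[0,1[$. Form $U_1$ and $U_2$ from the odd and even binary digits of $U$. The law of $X_1$ is within $O(h)$, in total variation, of its histogram with bin width $h$, uniformly in $\mu$. Under the histogram law, $U$ is uniform and independent of $n$. Hence $(h(n+U_1),U_2)$ is within $O(h)$ of the pair formed by $X_1$ and an independent uniform variable. Any randomized test can thus be imitated by a non-randomized one, with an arbitrarily small uniform change in the error probabilities.

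\subsection{Proof of Proposition \ref{p:upper}}
\label{s:p21}

Write $x=x^-+x^+$, where $x^-$ keeps the coordinates $k\le q$ and $x^+$ keeps the others. The two samples are $X'=\mu+\sqrt2\xi'$ and $X''=\mu+\sqrt2\xi''$, with $\xi',\xi''$ independent standard Gaussian vectors. The index $j$ is retained when $\|(X'-\mu_j)^-\|_j^2\le2s_j/\gamma$. If $\hj$ is the selected index, the test rejects when
\[
T:=\|(X''-\mu_\hj)^+\|_\hj^2-2\sum_{k>q}w_{\hj k}>24(1+s_\hj)/\gamma.
\]
Given $X'$, the statistic $T$ has mean $v=\|(\mu-\mu_\hj)^+\|^2_\hj$ and variance at most $8+8v$. By Chebyshev's inequality, with conditional probability at least $1-\gamma$,
\begin{equation}
|T-v|\le\sqrt{8(1+v)/\gamma}\le v/2+5/\gamma.
\label{eq:cheb}
\end{equation}

We begin with the Type I error. By Markov's inequality, the true index is retained with probability at least $1-\gamma$. Outside a further event of probability $\gamma$, (F3) then gives $\|\mu_\hj-\mu\|^2\le16\ln(N/\gamma)$. If $q=m$, then $v=0$. Otherwise $q\ge\max(1,\ln N)$, so $\ln(N/\gamma)\le q/\gamma$. Since $w_{\hj,q+1}\le s_\hj/q$, we get $v\le16s_\hj/\gamma$. By \eqref{eq:cheb}, $T\le(24s_\hj+5)/\gamma$ and the test accepts. The Type I error probability is thus at most $3\gamma<\alpha$.

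We turn to the Type II error. The averages $n^{-1}\sum_{k\le n}(\xi'_k)^2$ form a non-negative reverse martingale with mean one. With probability at least $1-\gamma$, they are all at most $1/\gamma$. On this event, (F1) yields $\|(\xi')^-\|_j^2\le s_j/\gamma$ for all $j$ at once. By the triangle inequality, every retained $j$ then satisfies $\|(\mu-\mu_j)^-\|_j^2\le8s_j/\gamma$.

If no index is retained, the test rejects. Otherwise, the separation condition gives $v\ge(60+52s_\hj)/\gamma$. Then \eqref{eq:cheb} gives $T\ge(25+26s_\hj)/\gamma$, and the test rejects again. The Type II error probability is at most $2\gamma<\beta$. \qed

\subsection{Proof of Proposition \ref{p:lower}}
\label{s:p22}

\subsubsection{Two generic constructions}

The first lemma turns a pair of priors into a dictionary.

\begin{lemma}
\label{l:embed}
Let $b^\circ$ be as in Proposition \ref{p:lower}, with weight vector $w$. Let $(\pi_0,\pi_1)$ be finitely supported and indistinguishable, where $\pi_0$ has at most $N$ atoms. Assume that $\|x-x'\|_w^2>r^2_{b^\circ}/\rho_{b^\circ}^2$ for all atoms $x$ of $\pi_0$ and $x'$ of $\pi_1$. If $b\mapsto r_b^2$ is continuous, these radii fail near $b^\circ$.
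\end{lemma}

\begin{proof}
Add points close to the atoms of $\pi_0$ to obtain a set $A$ of exactly $N$ points for which the strict inequalities still hold. For $x\in A$, put $b^x=b^\circ+\epsilon x/\theta^0$. These sequences are distinct, and they tend to $b^\circ$ as $\min_k|\theta_k^0|/\epsilon\to\infty$. They are therefore eventually positive, strictly monotone and contained in $\mathcal U$.

The null points of this dictionary are $b^\circ\theta^0/\epsilon+x$, $x\in A$. Translate both priors by $b^\circ\theta^0/\epsilon$, which keeps them indistinguishable. The first is then carried by $H_0$. By continuity of the weights and of $r_b^2/\rho_b^2$, the second is eventually carried by $H_1$.
\end{proof}

The second lemma combines the soft covering argument of information theory \cite{HV,Wyner} with a bound on distances.

\begin{lemma}
\label{l:code}
Let $M\ge2$ and $d\ge1$ be integers, $\ell=\ln M$ and $\delta\in\,]0,1[$. There are finitely supported priors $\pi_0,\pi_1$ on $\R^d$ such that $\pi_0$ has at most $M$ atoms,
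\[
\TV(P_{\pi_0},P_{\pi_1})\le4M^{-\delta^2/36},\qquad\text{and}\qquad\|x-x'\|^2\ge4(1-\delta)\big(1-2\sqrt{\ell/d}\big)\,\ell
\]
for all atoms $x$ of $\pi_0$ and $x'$ of $\pi_1$.
\end{lemma}

\begin{proof}
We may assume that $4M^{-\delta^2/36}<1$, since otherwise two distant point masses will do. Let $\pi$ be uniform on $\{-\tau,\tau\}^d$, where $\tau^2d=2(1-\delta)\ell$. Draw $x_1,\dots,x_M$ independently from $\pi$, and let $\pi_0$ be their empirical measure. Denote by $p_x$ the density of $\mathcal N(x,I_d)$ and by $p$ that of $P_\pi$. Put $\lambda=M^{1-\delta/3}$.

Split $p_x$ into $p_x\mathbf 1\{p_x\le\lambda p\}$ and $p_x\mathbf 1\{p_x>\lambda p\}$. At each point of $\R^d$, the first part has variance at most $\lambda p^2$ under $x\sim\pi$. We bound its contribution by the Cauchy--Schwarz inequality, and that of the second part by the triangle inequality. This gives
\[
\E\,\TV(P_{\pi_0},P_\pi)\le\tfrac12\sqrt{\lambda/M}+\PP\big(p_x(X)>\lambda p(X)\big),\qquad x\sim\pi,\quad X=x+\xi.
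\]
The variable $\ln(p_x/p_0)(X)$ is Gaussian with mean $(1-\delta)\ell$ and variance at most $2\ell$. It exceeds $(1-2\delta/3)\ell$ with probability at most $M^{-\delta^2/36}$. The ratio $(p_0/p)(X)$ has mean one, so it exceeds $M^{\delta/3}$ with probability at most $M^{-\delta/3}$. Hence $\E\,\TV(P_{\pi_0},P_\pi)\le3M^{-\delta^2/36}$.

Let $G=\{x\in\{-\tau,\tau\}^d:\langle x,x_i\rangle\le2\tau^2\sqrt{d\ell}\text{ for all }i\}$. Hoeffding's inequality gives $\E\,\pi(G^c)\le Me^{-2\ell}=1/M$. We can therefore fix a realization with
\[
\TV(P_{\pi_0},P_\pi)+\pi(G^c)\le4M^{-\delta^2/36}.
\]
Take $\pi_1=\pi(\cdot\mid G)$, so that $\TV(\pi_1,\pi)=\pi(G^c)$. For $x\in G$, we have $\|x-x_i\|^2\ge2\tau^2d(1-2\sqrt{\ell/d})$, as required.
\end{proof}

\subsubsection{Proof of the proposition}

Let $w$ be the weight vector of $b^\circ$, $s=\sum_{k\le q}w_k$ and $\gamma=1-\alpha-\beta$. For $i\ge5$, set $M_i=2^{2^{i-5}}$. Choose $i_0=i_0(\gamma)\ge5$ such that $\sum_{i\ge i_0}4M_i^{-1/144}\le\gamma/2$.

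Suppose first that $s\le2^{i_0+1}$. Let $\pi_0$ be the point mass at $0$. Let $\pi_1$ have independent symmetric coordinates $\pm\sqrt{\gamma w_k}$, as in \cite{Baraud,LLM}. The likelihood ratio has second moment $\prod_k\cosh(\gamma w_k)\le e^{\gamma^2/2}$. Thus $\TV(P_{\pi_0},P_{\pi_1})\le\frac12(e^{\gamma^2/2}-1)^{1/2}\le\gamma/2$. The squared $w$-distance between the supports is $\gamma\ge\gamma(1+s)/(1+2^{i_0+1})$.

Suppose now that $s>2^{i_0+1}$, so that $q>2^{i_0+1}$. For $i_0\le i\le i_1=\lfloor\log_2q\rfloor$, apply Lemma \ref{l:code} on the block $\{2^{i-1}+1,\dots,2^i\}$, with $d=2^{i-1}$, $M=M_i$ and $\delta=1/2$. Since $\ell/d\le1/16$, the squared Euclidean distance between the two supports is at least $\ln M_i=2^i(\ln2)/32$.

Let $\pi_0$ and $\pi_1$ be the products of these priors, with all other coordinates equal to zero. Then $\TV(P_{\pi_0},P_{\pi_1})\le\gamma/2$, and $\pi_0$ has at most $2^{q/16}\le e^{q-1}\le N$ atoms. By monotonicity of $w$, the squared $w$-distance between the supports is at least
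\[
\frac{\ln2}{32}\sum_{i=i_0}^{i_1}2^iw_{2^i}\ge\frac{\ln2}{32}\sum_{k=2^{i_0}}^{q}w_k\ge\frac{\ln2}{32}(s-2^{i_0})\ge\frac{\ln 2}{128}(1+s).
\]
In both cases, Lemma \ref{l:embed} applies to $cR^2_{b,N}$ for a small enough $c=c(\gamma)$. \qed

\subsection{Proof of Proposition \ref{p:every}}
\label{s:p23}

Let $\mu_*$ be the null point of $b^*$ and $\gamma=1-\alpha-\beta$. Given a positive vector $v$ with $\|v\|\le1$, let $\pi=\mathcal N(\mu_*,\gamma\,\mathrm{diag}(v))$. The Kullback--Leibler divergence of $P_\pi$ from $\mathcal N(\mu_*,I)$ is $\frac12\sum_k(\gamma v_k-\ln(1+\gamma v_k))\le\gamma^2/4$. By Pinsker's inequality, their total variation distance is at most $\gamma/2$.

Fix $j$, and put
\[
\lambda_k=\gamma v_kw_{jk},\quad\Lambda_j=\sum_k\lambda_k,\quad\lambda^*=\max_k\lambda_k,\quad p_j=\Lambda_j/\lambda^*,\quad D_j=\|\mu_*-\mu_j\|_j^2.
\]
Note that $D_j=D_{\theta^0}(b^{(j)},b^*)/\rho^2_{b^{(j)}}$. Under $\pi$, we can write $Q_j:=\|\mu-\mu_j\|_j^2=\sum_k(h_k+\sqrt{\lambda_k}Z_k)^2$, with $Z$ standard Gaussian and $\|h\|^2=D_j$.

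For $t\in\,]0,1[$, define $x>0$ by $1+2x\lambda^*=1/t$. Concavity gives $\ln(1+2x\lambda_k)\ge(\lambda_k/\lambda^*)\ln(1/t)$. Therefore
\[
\E e^{-xQ_j}=\prod_k(1+2x\lambda_k)^{-1/2}\exp\Big(-\frac{xh_k^2}{1+2x\lambda_k}\Big)\le t^{p_j/2}e^{-xtD_j}.
\]
Since $xt\Lambda_j\le p_j/2$, Markov's inequality yields
\[
\pi\big(Q_j\le t(\Lambda_j+D_j)\big)\le(et)^{p_j/2}.
\]
Suppose that $p_j\ge p\ge1$ for all $j$, and take $t=e^{-1}(\gamma/(4N))^{2/p}$. Then the event
\[
\big\{Q_j\ge e^{-1}(\gamma/4)^2N^{-2/p}(\Lambda_j+D_j)\ \text{ for all }j\big\}
\]
has $\pi$-probability at least $1-\gamma/4$. Let $\pi_1$ be $\pi$ conditioned on this event, and let $\pi_0$ be the point mass at $\mu_*$. We have $\TV(P_{\pi_0},P_{\pi_1})\le3\gamma/4$, so this pair is indistinguishable.

It remains to choose $v$. With $v=N^{-1}\sum_jw_j$, we have $\Lambda_j\ge\gamma/N$ and may take $p=1$. With $v_k=m^{-1/2}$, the inequality $\sum_kw_{jk}\ge1/a_\B$ gives $\Lambda_j\ge\gamma/(a_\B\sqrt m)$ and allows $p=a_\B^{-2}$. These two choices give the two terms in $\kappa$, with $c=\gamma^3/(16e)$. \qed

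\subsection{Proof of Proposition \ref{p:hom}}
\label{s:p24}

The lower bound follows from Proposition \ref{p:every}, because $\Theta_b(c\kappa\rho^2)\subset\Theta_{3,b}(c\kappa,c\kappa)$.

For the upper bound, let $\gamma=\min(\alpha,\beta)/4$ and $h=\min(\sqrt q,a_\B\sqrt m)\ge1$. We claim that, for some $C'=C'(\gamma)$ and with probability at least $1-\gamma$,
\begin{equation}
\max_j\Big|\sum_kw_{jk}(\xi_k^2-1)\Big|\le C'h.
\label{eq:unif}
\end{equation}
By (F1), the left side is at most $a_\B\max_n|S_n|$. Kolmogorov's inequality therefore settles the case $h=a_\B\sqrt m$.

If $h=\sqrt q$, split the sum at $q$. For every $j$, the part $k\le q$ is at most $(\sum_{k\le q}(\xi_k^2-1)^2)^{1/2}$ in absolute value. This is at most $\sqrt{4q/\gamma}$ with probability at least $1-\gamma/2$. If the part $k>q$ is not empty, then $\ln N\le q$ and its weights are at most $q^{-1/2}$. We bound it by (F4) with $x=\ln(4N/\gamma)$ and a union bound over $j$. This proves \eqref{eq:unif}.

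Let $H$ be the index set of $\B_H$. Fix $j_0\in H$, and put $\nu=\mu-\mu_{j_0}$ and $T_j=\|X-\mu_{j_0}\|_j^2-\sum_kw_{jk}$. By \eqref{eq:unif} and (F2) with $\lambda=1/2$, there is $C''=C''(\gamma)$ such that, with probability at least $1-2\gamma$,
\[
\big|T_j-\|\nu\|_j^2\big|\le\tfrac12\|\nu\|_j^2+C''h\qquad\text{for all }j.
\]
Let $\Delta_H$ reject when $\max_{j\in H}T_j>6+C''h$, and work on the above event. If $\mu=\mu_i$ with $i\in H$, then \eqref{eq:hom} gives $\|\nu\|_j\le2$ for all $j\in H$, so $\Delta_H=0$. If $\|\mu-\mu_j\|_j^2\ge Ch$ for some $j\in H$, then $\|\nu\|_j\ge\sqrt{Ch}-1$, so $\Delta_H=1$ for $C$ large enough.

The final test is the minimum of $\Delta_H$ and the test of Proposition \ref{p:upper} for $\B\setminus\B_H$, run with errors $(\alpha,\beta/2)$. The latter is omitted if $\B_H=\B$. Under each null point, one of the two tests rejects with probability at most $\alpha$. Under the alternative, each accepts with probability at most $\beta/2$. \qed

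\subsection{Proof of Proposition \ref{p:exup}}
\label{s:p31}

\subsubsection{A masking lemma}

After a small perturbation of the data, monotone weights can be selected in any way without changing the Gaussian limit of the quadratic statistic. The proof uses the classical approximation of monotone sequences by sequences that are constant on growing blocks (cf.\ \cite{Birge}).

\begin{lemma}
\label{l:mask}
For every $\sigma\in\,]0,1[$ there is $a_0>0$ with the following property. For each $m$, there is a random vector $\zeta\in\R^m$, independent of $\xi$, such that:
\begin{enumerate}
\item[(a)] $\E e^{\langle\zeta,x\rangle}\le e^{\sigma^2\|x\|^2/2}$ for all $x\in\R^m$.
\item[(b)] Let $w$ be a measurable function of $\xi+\zeta$ and of variables independent of $(\xi,\zeta)$. If $w$ is always a non-negative non-increasing unit vector with $w_1\le a_0$, then
\[
\sup_{x\in\R}\Big|\PP\Big(\sum_kw_k(\xi_k^2-1)\le\sqrt2\,x\Big)-\Phi(x)\Big|\le\sigma.
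\]
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $i_0$ such that $i_0^{-9/4}\le\sigma^2$ and $3\sum_{i\ge i_0}i^{-9/8}\le\sigma/4$. By appending coordinates with zero weight, we may assume that $m=i_1^{10}$ for an integer $i_1>i_0$. For $i_0\le i<i_1$, let $I_i=\{i^{10}+1,\dots,(i+1)^{10}\}$, which has size $n_i\ge i^9$.

Set $\zeta=0$ on the first $i_0^{10}$ coordinates and $\zeta=V_i\omega_i$ on $I_i$. Here $\omega_i$ is uniform on the unit sphere of $\R^{I_i}$, $V_i$ is uniform on $[0,n_i^{3/8}]$, and all these variables are independent. We have $\E e^{\langle\omega_i,x\rangle}\le e^{\|x\|^2/(2n_i)}$ and $V_i^2/n_i\le n_i^{-1/4}\le\sigma^2$. This proves (a). We prove (b) in three steps.

\smallskip
\emph{Step 1: the block energies are almost independent of $\xi+\zeta$.} Restrict all vectors to one block and drop its index. Put $G=\langle\xi,\omega\rangle\sim\mathcal N(0,1)$ and $H=\|\xi\|^2-G^2\sim\chi^2_{n-1}$. Then
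\[
\|\xi+\zeta\|^2=H+(G+V)^2,
\]
and $V$ is independent of $(G,H)$. By rotation invariance, the direction of $\xi+\zeta$ is uniform and independent of $(G,H,V)$.

Condition on $(G,H)$. Replacing $G+V$ by $V$ changes the law of $H+(G+V)^2$ by at most $|G|n^{-3/8}$ in total variation. The density of $V^2$ is non-increasing on $]0,\infty[$, so shifting $V^2$ by $h$ changes its law by $\PP(V^2\le|h|)\le|h|^{1/2}n^{-3/8}$. We use this with $h=H-(n-1)$. The expected distance between the conditional law of $\|\xi+\zeta\|^2$ and the fixed law of $n-1+V^2$ is thus at most
\[
\big(\E|G|+\E|H-n+1|^{1/2}\big)n^{-3/8}\le\big(1+(2n)^{1/4}\big)n^{-3/8}\le3n^{-1/8}.
\]
Moreover, $\|\xi\|^2=H+G^2$ is a function of $(G,H)$.

Now put $E_i=\sum_{k\in I_i}\xi_k^2$ and sum over the independent blocks. The joint law of $((E_i)_i,\xi+\zeta)$ is within $\sigma/4$, in total variation, of a product law whose first factor is the law of $(E_i)_i$.

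\smallskip
\emph{Step 2: reduction to block energies.} Below, $C_\sigma$ denotes constants depending only on $\sigma$. Let $\tilde S_n$ be the sum of $\xi_k^2-1$ over those blocks $I_i$ that are contained in $\{1,\dots,n\}$. The difference $S_n-\tilde S_n$ has at most $C_\sigma n^{0.9}$ terms. Apply (F4) with $x=\ln(16n^2/\sigma)$ and sum over $n$. With probability at least $1-\sigma/4$,
\begin{equation}
|S_n-\tilde S_n|\le C_\sigma n^{0.46}\qquad\text{for all }n.
\label{eq:Sn}
\end{equation}
Define $\tilde w_k=w_{\max I_i}$ for $k\in I_i$, and $\tilde w_k=0$ for $k\le i_0^{10}$. The set $\{k:\tilde w_k>t\}$ is the union of the blocks contained in $\{1,\dots,n(t)\}$. On the event \eqref{eq:Sn}, (F1) gives, for all admissible $w$ at once,
\begin{equation}
\Big|\sum_k(w_k-\tilde w_k)(\xi_k^2-1)\Big|\le\int_0^{w_1}|S_{n(t)}-\tilde S_{n(t)}|\,dt\le C_\sigma\int_0^{a_0}t^{-0.92}\,dt.
\label{eq:app1}
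\end{equation}
Similarly, and deterministically,
\begin{equation}
0\le1-\|\tilde w\|^2\le\int_0^{a_0}2t\,C_\sigma n(t)^{0.9}\,dt\le2C_\sigma\int_0^{a_0}t^{-0.8}\,dt.
\label{eq:app2}
\end{equation}
Both bounds tend to zero with $a_0$, uniformly in $m$.

\smallskip
\emph{Step 3: conclusion.} The sum $\sum_k\tilde w_k(\xi_k^2-1)=\sum_iw_{\max I_i}(E_i-n_i)$ is a function of $w$ and $(E_i)_i$. Under the product law of Step 1, $w$ is independent of $(E_i)_i$. Given $w$, the sum is then distributed as a combination of independent centred $\chi_1^2$ variables with fixed weights $\tilde w_k\le a_0$. By the Berry--Esseen theorem, its Kolmogorov distance to $\mathcal N(0,2\|\tilde w\|^2)$ is $O(a_0/\|\tilde w\|)$. Together with \eqref{eq:app1} and \eqref{eq:app2}, this bounds the supremum in (b) by $\sigma/2+o(1)$ as $a_0\to0$, uniformly in $m$ and in the rule defining $w$.
\end{proof}

\subsubsection{Construction of the test}

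Let $0<\eta<\min(\alpha,\beta)/6$. Its value will be fixed at the end, in terms of $(\alpha,\beta,\delta)$ only. We write $C$ for absolute constants and $C_\eta$ for constants depending only on $\eta$.

Adding an independent Brownian bridge to $(tX)_{0\le t\le1}$ produces a Brownian motion with drift $\mu$. Its increments over intervals of lengths $1-2\eta$, $\eta$, $\eta$ give three independent observations of $\mu$. Multiply these observations, $\mu$ and all the $\mu_j$ by $\sqrt{1-2\eta}$, and add independent noise to the last two observations. Keeping the same notation, we now have independent samples
\[
X=\mu+\xi\sim\mathcal N(\mu,I),\qquad X',X''\sim\mathcal N(\mu,\eta^{-1}I),
\]
and the alternative reads
\begin{equation}
\|\mu-\mu_j\|_j^2\ge(1-2\eta)(1+\delta)(u+4a_jL)\qquad\text{for all }j.
\label{eq:alt}
\end{equation}
The test has four stages. Ties and choices are resolved by a fixed ordering of the indices.

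\smallskip
\emph{1. Pilot.} Let $\tilde\mu$ be the null point closest to $X'$. Put $\varrho^2=8\eta^{-1}\ln(N/\eta)$ and $J=\{j:\|\mu_j-\tilde\mu\|\le\varrho\}$.

\smallskip
\emph{2. Mixture.} Draw $\zeta$ as in Lemma \ref{l:mask} with $\sigma=\eta^2$, and a new Brownian bridge $B^\circ$ in $\R^m$, independently of everything else. Put $Y_t=t(X+\zeta)+B_t^\circ$ and
\[
\hat\mu_t=\frac{\sum_{j\in J}\mu_j\exp(\langle Y_t,\mu_j\rangle-t\|\mu_j\|^2/2)}{\sum_{j\in J}\exp(\langle Y_t,\mu_j\rangle-t\|\mu_j\|^2/2)},\qquad\bar\mu=\int_0^1\hat\mu_t\,dt.
\]

\smallskip
\emph{3. Short list.} Put
\[
r_0^2=\frac{2}{1-\eta}\Big(L+8\eta\ln(N/\eta)+\eta^{-1}\ln(1/\eta)\Big).
\]
Let $J_1$ be a maximal subset of $\{j\in J:\|\mu_j-\bar\mu\|\le r_0\}$ whose points have pairwise squared distances larger than $2(1+\eta)r_0^2$. If this set is empty, let $J_1$ consist of the index of $\tilde\mu$. Let $\hj$ minimize $\|X''-\mu_j\|$ over $J_1$.

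\smallskip
\emph{4. Decision.} Compute
\[
T=\|X-\tilde\mu\|_\hj^2-\sum_kw_{\hj k}-2\langle X''-\tilde\mu,\mu_\hj-\tilde\mu\rangle_\hj+\|\mu_\hj-\tilde\mu\|_\hj^2 .
\]
With an absolute constant $C_0$ determined below, reject when
\begin{equation}
T>\sqrt2\,z_{\alpha-6\eta}+(4+C_0\eta)\,a_\hj L+\eta.
\label{eq:reject}
\end{equation}

\subsubsection{Control of the error probabilities}

\emph{Behaviour of $T$ for an arbitrary $\mu$.} If $n=|J_1|\ge2$, then
\[
2n(n-1)(1+\eta)r_0^2\le\sum_{i,j\in J_1}\|\mu_i-\mu_j\|^2\le2n\sum_{j\in J_1}\|\mu_j-\bar\mu\|^2\le2n^2r_0^2.
\]
Hence $|J_1|\le1+1/\eta$. The sample $X''$ is independent of $(\tilde\mu,J_1)$. By a union bound, with probability at least $1-\eta$ we have $|\langle X''-\mu,x\rangle|\le C_\eta\|x\|$ for all the vectors $x=\mu_j-\mu$ and $x=w_j(\mu_j-\tilde\mu)$, $j\in J_1$. The latter vectors have norm at most $a_j\varrho$. On this event, for all $j\in J_1$,
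\begin{align}
2|\langle X''-\mu,\mu_j-\mu\rangle|&\le\eta\|\mu_j-\mu\|^2+C_\eta,\label{eq:lin1}\\
2|\langle X''-\mu,\mu_j-\tilde\mu\rangle_j|&\le a_j(\eta L+C_\eta).\label{eq:lin2}
\end{align}
Put $v=\|\mu-\mu_\hj\|_\hj^2$ and $U=\sum_kw_{\hj k}(\xi_k^2-1)$. Expanding the squares gives
\[
T=v+U+2\langle\mu-\tilde\mu,\xi\rangle_\hj-2\langle X''-\mu,\mu_\hj-\tilde\mu\rangle_\hj .
\]
Apply (F2) conditionally on $X'$, with $\nu=\mu-\tilde\mu$, $\lambda=\eta^2$ and $\gamma=\eta$. Since $\|\nu\|_\hj^2\le2v+2a_\hj\varrho^2$, the third term is at most $\eta v+a_\hj(16\eta L+C_\eta)$ in absolute value. Thus, with probability at least $1-2\eta$, we have both \eqref{eq:lin1} and
\begin{equation}
|T-v-U|\le\eta v+a_\hj(17\eta L+C_\eta).
\label{eq:Tv}
\end{equation}
For fixed $\mu$, the index $\hj$ is a function of $\xi+\zeta$ and $(X',X'',B^\circ)$, and the latter triple is independent of $(\xi,\zeta)$. If $a_0$ is small enough in terms of $\eta$, Lemma \ref{l:mask}(b) gives
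\begin{equation}
\sup_x|\PP(U\le\sqrt2\,x)-\Phi(x)|\le\eta.
\label{eq:U}
\end{equation}

\smallskip\noindent
\emph{Type I error.} Let $\mu=\mu_{j^*}$. By (F3), $j^*\in J$ with probability at least $1-\eta$. Condition on a value of $X'$ for which this holds, so that $\|\mu_j-\mu\|\le2\varrho$ for $j\in J$.

We have $Y_t=t(\mu+\zeta)+B_t$, where $B_t=t\xi+B_t^\circ$ is a standard Brownian motion independent of $\zeta$. Define
\[
Z_t=\sum_{j\in J}\exp\big(\langle Y_t-t\mu,\mu_j-\mu\rangle-t\|\mu_j-\mu\|^2/2\big).
\]
Then $Z_0\le N$, and $Z_1\ge1$ because of the term $j^*$. The summands are proportional to the weights defining $\hat\mu_t$. It\^o's formula, in the filtration generated by $\zeta$ and $B$, gives $dZ_t=Z_t\langle\hat\mu_t-\mu,dB_t+\zeta\,dt\rangle$. Consequently,
\begin{equation}
-L\le\ln(Z_1/Z_0)=M+\langle\zeta,\bar\mu-\mu\rangle-W/2,
\label{eq:ito}
\end{equation}
where $M=\int_0^1\langle\hat\mu_t-\mu,dB_t\rangle$ and $W=\int_0^1\|\hat\mu_t-\mu\|^2dt$.

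Since $\E\exp(\eta M-\eta^2W/2)\le1$, we have $M\le\eta W/2+\eta^{-1}\ln(1/\eta)$ with probability at least $1-\eta$. The point $\bar\mu$ lies in the convex hull of $\{\mu_j:j\in J\}$. By Lemma \ref{l:mask}(a) and a union bound, with probability at least $1-\eta$,
\[
\langle\zeta,\bar\mu-\mu\rangle\le\max_{j\in J}\langle\zeta,\mu_j-\mu\rangle\le2\varrho\,\eta^2\sqrt{2\ln(N/\eta)}\le8\eta\ln(N/\eta).
\]
Inserting both bounds in \eqref{eq:ito} and using Jensen's inequality, we get $\|\bar\mu-\mu\|^2\le W\le r_0^2$.

By maximality of $J_1$, some $j\in J_1$ then satisfies $\|\mu_j-\mu\|^2\le2(1+\eta)r_0^2$. The definition of $\hj$ and \eqref{eq:lin1} give $(1-\eta)\|\mu_\hj-\mu\|^2\le2(1+\eta)^2r_0^2+2C_\eta$. It follows that
\[
v\le a_\hj\|\mu_\hj-\mu\|^2\le a_\hj\big((4+C\eta)L+C_\eta\big).
\]
Combine this with \eqref{eq:Tv}. Outside an event of total probability at most $5\eta$,
\[
T\le U+(4+C_0\eta)a_\hj L+C_\eta a_0
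\]
for an absolute constant $C_0$, which is the one used in \eqref{eq:reject}. Choose $a_0$ so small that $C_\eta a_0\le\eta$, both here and in \eqref{eq:Tv}. By \eqref{eq:U}, the Type I error probability is at most $5\eta+(\alpha-6\eta)+\eta=\alpha$.

\smallskip\noindent
\emph{Type II error.} By \eqref{eq:Tv} and \eqref{eq:U}, outside an event of probability at most $2\eta+(\beta-3\eta)+\eta=\beta$,
\[
T>(1-\eta)v-\sqrt2\,z_{\beta-3\eta}-17\eta\,a_\hj L-\eta.
\]
The test then rejects provided that
\[
(1-\eta)v\ge\sqrt2(z_{\alpha-6\eta}+z_{\beta-3\eta})+2\eta+\big(4+(C_0+17)\eta\big)a_\hj L.
\]
As $\eta\to0$, the constant term on the right tends to $u>0$ and the coefficient of $a_\hj L$ tends to $4$. The inequality therefore follows from \eqref{eq:alt} once $\eta=\eta(\alpha,\beta,\delta)$ is small enough. \qed

\subsection{Proof of Proposition \ref{p:exlow}}
\label{s:p32}

Let $w$ be the weight vector of $b^\circ$, $a=w_1$ and $u'=(1-3\delta/4)u$. We first recall the classical argument for a known operator \cite{IS}. Let $\pi^R$ have independent symmetric coordinates $\pm\sqrt{t_k}$, where $t_k=u'w_k$. We have $|\ln\cosh x-x^2/2+x^4/12|\le Cx^6$ for all real $x$. Under $\mathcal N(0,I)$, the log-likelihood ratio of $P_{\pi^R}$ therefore equals
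\[
\frac12\sum_kt_k(\xi_k^2-1)-\frac1{12}\sum_kt_k^2\xi_k^4+O\Big(\sum_kt_k^3\xi_k^6\Big).
\]
Along any sequence of weight vectors with $a\to0$, this converges in law to $\mathcal N(-u'^2/4,u'^2/2)$. By the Neyman--Pearson lemma and Le Cam's third lemma, the smallest Type II error probability at level $\alpha$ tends to $\Phi(z_\alpha-u'/\sqrt2)>\beta$.

Hence there is $\gamma=\gamma(\alpha,\beta,\delta)>0$ such that, for $a_0$ small enough, every test of $\mathcal N(0,I)$ of level $\alpha$ accepts with probability larger than $\beta+\gamma$ under $P_{\pi^R}$. This applies in particular to randomized tests that use only the coordinates $k>d$. Let $\pi^+$ be the marginal of $\pi^R$ on those coordinates.

Choose $N_0$ such that $4N_0^{-(\delta/8)^2/36}\le\gamma$. If $N\ge N_0$, let $\pi_0^-,\pi_1^-$ be the priors of Lemma \ref{l:code} on the first $d$ coordinates, with $M=N$ and with $\delta/8$ in place of $\delta$. We have $2\sqrt{L/d}\le\delta/8$ and $w_d\ge(1-\delta/2)a$. The squared $w$-distance between their supports is thus at least
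\[
(1-\delta/2)(1-\delta/8)^2\,4aL\ge(1-3\delta/4)\,4aL.
\]
If $N<N_0$, let both $\pi_0^-$ and $\pi_1^-$ be the point mass at $0$. In either case, $\TV(P_{\pi_0^-},P_{\pi_1^-})\le\gamma$.

Let $\pi_0$ be $\pi_0^-$ completed by zeros, and let $\pi_1=\pi_1^-\otimes\pi^+$. A test of level $\alpha$ under $P_{\pi_0}$ can be viewed as a randomized test on the coordinates $k>d$, the first $d$ coordinates being drawn from $P_{\pi_0^-}$. It therefore accepts with probability larger than $\beta+\gamma$ under $P_{\pi_0^-}\otimes P_{\pi^+}$, and larger than $\beta$ under $P_{\pi_1}$. So $(\pi_0,\pi_1)$ is indistinguishable.

The coordinates $k>d$ contribute $u'\sum_{k>d}w_k^2\ge u'-uda^2$ to the squared $w$-distance between the supports. That squared distance is therefore at least
\[
(1-3\delta/4)(u+4aL)-4a\ln N_0-uda^2 .
\]
Since $da^2\le a\,(1+256\,\delta^{-2}aL)$, this exceeds $(1-\delta)(u+4aL)$ when $a_0$ is small enough in terms of $(\alpha,\beta,\delta)$. Lemma \ref{l:embed} completes the proof. \qed

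\begin{thebibliography}{99}
\small
\bibitem{ADK} J. Acharya, C. Daskalakis and G. Kamath. Optimal testing for properties of distributions. \emph{Advances in Neural Information Processing Systems} 28, 2015.
\bibitem{Baraud} Y. Baraud. Non-asymptotic minimax rates of testing in signal detection. \emph{Bernoulli} 8, 2002.
\bibitem{Birge} L. Birg\'e. On the risk of histograms for estimating decreasing densities. \emph{Ann. Statist.} 15, 1987.
\bibitem{BCG} G. Blanchard, A. Carpentier and M. Gutzeit. Minimax Euclidean separation rates for testing convex hypotheses in $\R^d$. \emph{Electron. J. Stat.} 12, 2018.
\bibitem{Catoni} O. Catoni. \emph{Statistical Learning Theory and Stochastic Optimization}. Lecture Notes in Math. 1851, Springer, 2004.
\bibitem{Duncan} T. E. Duncan. On the calculation of mutual information. \emph{SIAM J. Appl. Math.} 19, 1970.
\bibitem{GP} G. Gayraud and C. Pouet. Adaptive minimax testing in the discrete regression scheme. \emph{Probab. Theory Related Fields} 133, 2005.
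\bibitem{HV} T. S. Han and S. Verd\'u. Approximation theory of output statistics. \emph{IEEE Trans. Inform. Theory} 39, 1993.
\bibitem{ISS} Yu. I. Ingster, T. Sapatinas and I. A. Suslina. Minimax signal detection in ill-posed inverse problems. \emph{Ann. Statist.} 40, 2012.
\bibitem{IS} Yu. I. Ingster and I. A. Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Lecture Notes in Statist. 169, Springer, 2003.
\bibitem{KMWB} L. Kania, T. Manole, L. Wasserman and S. Balakrishnan. Testing imprecise hypotheses. arXiv:2510.20717, 2025.
\bibitem{Kneip} A. Kneip. Ordered linear smoothers. \emph{Ann. Statist.} 22, 1994.
\bibitem{Kroll} M. Kroll. Rate optimal estimation of quadratic functionals in inverse problems with partially unknown operator and application to testing problems. \emph{ESAIM Probab. Stat.} 23, 2019.
\bibitem{LLM} B. Laurent, J.-M. Loubes and C. Marteau. Non asymptotic minimax rates of testing in signal detection with heterogeneous variances. \emph{Electron. J. Stat.} 6, 2012.
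\bibitem{LM} B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.} 28, 2000.
\bibitem{MS17} C. Marteau and T. Sapatinas. Minimax goodness-of-fit testing in ill-posed inverse problems with partially unknown operators. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 53, 2017.
\bibitem{MS25} C. Marteau and T. Sapatinas. Minimax testing in a statistical inverse problem with unknown operator. arXiv:2509.01567, 2025.
\bibitem{Nem} A. Nemirovski. Topics in non-parametric statistics. In \emph{Lectures on Probability Theory and Statistics}, Lecture Notes in Math. 1738, Springer, 2000.
\bibitem{Rankin} R. A. Rankin. On packings of spheres in Hilbert space. \emph{Proc. Glasgow Math. Assoc.} 2, 1955.
\bibitem{SJ} S. Schluttenhofer and J. Johannes. Adaptive minimax testing in inverse Gaussian sequence space models. arXiv:2002.07623, 2020.
\bibitem{VW} K. Venkat and T. Weissman. Pointwise relations between information and estimation in Gaussian noise. \emph{IEEE Trans. Inform. Theory} 58, 2012.
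\bibitem{Wyner} A. D. Wyner. The common information of two dependent random variables. \emph{IEEE Trans. Inform. Theory} 21, 1975.
\end{thebibliography}

\end{document}
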